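# Noisy Optimization of Smooth Functions with Near-Optimal Sets of Small Volume

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of an $s$-Hölder function on $[0,1]^d$ from $n$ noisy evaluations, when its $t$-optimal points occupy volume $O(t^\gamma)$. The minimax rate was known up to logarithms for $s\le 1$, and for $s>1$ under an extra condition on the shape of the near-optimal sets. We remove that condition and determine the rate up to constant factors, for all $s$, $\gamma$ and $d$. Both the simple regret and the average cumulative regret have order $n^{-s/(2s+d-\kappa)}$, where $\kappa=\min_{m\in\{0,\dots,d\}}\{m+s(\gamma-m)_+\}$. The only exception occurs when $s>2$ and $\gamma-1/s$ is an integer, in which case $n$ becomes $n/\log n$. Thus for $s>1$ the exponent is a staircase in $\gamma$. We also solve the problem for interior minimizers, where the steps are half as long. The main tool is a sharp inequality between covering numbers and volumes of sublevel sets.

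## 1 Introduction

In noisy global optimization, a learner evaluates an unknown function at points of its choice and seeks a point where the function is small. Smoothness limits how finely the domain must be searched. The size of the near-optimal sets limits how much of it must be searched at high accuracy. A standard model quantifies the first by a Hölder exponent $s$, and the second by a bound $O(t^\gamma)$ on the volume of the set of $t$-optimal points.

For $s\le1$, volume directly controls the number of places where a minimizer can hide. For $s>1$ this link breaks, because a near-optimal set can be much thinner than the bandwidth at which the function is best estimated. We determine what the volume condition is worth in this regime.

**Prior Work.** Auer et al. (2007) used the volume condition for bandits on an interval. Kleinberg et al. (2008) and Bubeck et al. (2011) bounded the regret through covering numbers of near-optimal sets, under Lipschitz-type assumptions. For $s\le1$, the minimax simple regret under the volume condition is
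$$n^{-s/(2s+d-s\gamma)} \tag{1}$$
up to logarithmic factors (Minsker, 2013; Locatelli and Carpentier, 2018).

The closest work is that of Wang et al. (2018), whose local minimax analysis extends (1) to $s>1$. They assume that the near-optimal sets are *regular*, meaning that they can be covered by small balls without much increase in volume. They point out that estimation on irregular sets can be very difficult. Regularity fails even for $f(x)=(x_1-1/2)^2$ in the plane. To our knowledge, the rate without it has remained open.

With no volume condition, the exponent $s/(2s+d)$ is known for every $s$ (Wang et al., 2018; Liu et al., 2021; Paquier et al., 2026). For kernelized bandits, Shekhar and Javidi (2022) gave instance-dependent bounds in terms of packing numbers. Bachoc et al. (2021) related packing numbers to integrals of negative powers of the suboptimality gap for Lipschitz functions. Our Theorem 1 is a higher-order inequality of this kind.

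**Contributions.** **1)** In Section 3 we bound the covering numbers of the sublevel sets of a smooth function by an integral (Theorem 1). This gives their exact worst-case order under the volume condition (Theorem 2 and Proposition 1). **2)** In Section 4 we give an algorithm that needs no assumption on the shape of these sets and loses no logarithmic factor (Theorem 3). **3)** We prove matching lower bounds, which determine the minimax simple and cumulative regret for all parameters (Theorem 4). **4)** We deduce exactly when the exponent in (1) survives without regularity (Remark 4).

## 2 Problem Setup

Let $\mathcal X=[0,1]^d$ and $f^*=\min_{\mathcal X}f$. In round $j\le n$, the learner chooses $x_j\in\mathcal X$, using its past observations and possibly randomization. It observes $f(x_j)+\xi_j$, where the $\xi_j$ are independent $\mathcal N(0,1)$ variables. It finally outputs a point $\hat x\in\mathcal X$. Its simple and cumulative regrets are
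$$S_n=\mathbb E f(\hat x)-f^*,\qquad R_n=\mathbb E\sum_{j=1}^n\big(f(x_j)-f^*\big).$$

We write $|\cdot|$ for the Euclidean norm and the induced norm on multilinear forms, and $B(x,r)$ for closed Euclidean balls. Let $s>0$ and $\ell=\lceil s\rceil-1$. The Hölder norm $\|f\|_{s,\Omega}$ is the least $L$ such that, on $\Omega$,
$$|D^if|\le L\quad(0\le i\le\ell),\qquad |D^\ell f(x)-D^\ell f(y)|\le L|x-y|^{s-\ell}.$$
Let $N(E,h)$ be the least number of sup-norm balls of radius $h$ that cover $E$. A set is *$h$-separated* if its points are more than $h$ apart in the sup-norm. A maximal $h$-separated subset of $E$ has at least $N(E,h)$ points. We set
$$Z_f(t)=\{x\in\mathcal X: f(x)\le f^*+t\},\qquad M_f(t)=N\big(Z_f(t),t^{1/s}\big).$$

**Assumptions.** Fix $L,C_0,\tau>0$ and $\gamma\ge0$.

- **(A.1)** *Smoothness:* $\|f\|_{s,\mathcal X}\le L$.
- **(A.2)** *Volume:* $\operatorname{vol}Z_f(t)\le C_0t^\gamma$ for all $t>0$.
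- **(A.3)** *Interior minimizers:* $f\ge f^*+\tau$ on the boundary of $\mathcal X$.

Let $\mathcal F_1$ be the class defined by (A.1) and (A.2), and let $\mathcal F_2$ be the subclass that also satisfies (A.3). The index $p\in\{1,2\}$ records that a smooth function can grow linearly from a boundary minimizer, but at most quadratically from an interior one. Indeed, every $f\in\mathcal F_p$ satisfies $f(x)-f^*\le C|x-x^*|^{\min(s,p)}$ at a minimizer $x^*$. So $\mathcal F_p$ is empty unless $\gamma\le d/\min(s,p)$, which we assume throughout.

The constants $c,C>0$ may change from line to line. They depend only on $d,s,\gamma,L,C_0$ and $\tau$.

## 3 Covering Numbers of Near-Optimal Sets

Define
$$\kappa=\min_{m\in\{0,\dots,d\}}\Big\{m+s\Big(\gamma-\frac mp\Big)_+\Big\}. \tag{2}$$
The restriction on $\gamma$ gives $\kappa\le d$. If $s\le p$, then $\kappa=s\gamma$. If $s>p$, then for $m=0,\dots,d-1$,
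$$\kappa=\begin{cases}m+s(\gamma-m/p),& m/p\le\gamma\le m/p+1/s,\\[2pt] m+1,& m/p+1/s\le\gamma\le (m+1)/p.\end{cases}$$
We call the parameters *critical* if $s>2$ and $\gamma=m/p+1/s$ for some such $m$. For $t\in(0,1]$, let $\Lambda(t)=\log(e/t)$ in the critical case and $\Lambda(t)=1$ otherwise.

Our first result gives one inequality for each step of this staircase.

**Theorem 1.** *Let $s>2$, $p\in\{1,2\}$ and $m\in\{0,\dots,d-1\}$. Put $\Omega_1=[0,1]^d$ and $\Omega_2=[-1,2]^d$. If $f\ge0$ on $\Omega_p$ and $\|f\|_{s,\Omega_p}\le L$, then for all $h\in(0,1]$,*
$$N\big(\{x\in[0,1]^d:f(x)\le h^s\},h\big)\le C\,h^{m+1-d}\int_{\Omega_p}\frac{dx}{(f(x)+h^s)^{m/p+1/s}},$$
*where $C$ depends only on $d,s,L$.*

*Proof outline.* We cut the domain into pieces on which a rescaling of $f$ has a derivative bounded away from zero. For $m=0$, we show that the sublevel set in each piece is no harder to cover than a hypersurface. For $m\ge1$, we minimize out one variable, which lowers both $d$ and $m$ by one. The decomposition and the removal of a variable follow the method that Fefferman and Phong (1978) used to write nonnegative functions as sums of squares. The proof is in Appendices A.1 and A.2. ∎

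**Theorem 2.** *For every $s>0$, $f\in\mathcal F_p$ and $t\in(0,1]$,*
$$M_f(t)\le C\,t^{-(d-\kappa)/s}\Lambda(t).$$

The proof is in Appendix A.3. The next result, proved in Appendix A.4, shows that the set of exact minimizers can already attain this bound.

**Proposition 1.** *Suppose that $C_0$ is large enough and $\tau$ is small enough, in terms of $d,s,\gamma,L$. Then there is $f_0\in\mathcal F_p$ with $f_0^*=0$ and $\|f_0\|_{s,\mathcal X}\le L/2$ such that, for all sufficiently small $h$, the zero set of $f_0$ contains a $2h$-separated set of at least $\max\{2,\,c\,h^{\kappa-d}\Lambda(h)\}$ points.*

**Remark 1.** Formula (2) compares two ways of making the volume small. A direction of growth of order $p$ adds $1/p$ to the volume exponent and removes one whole dimension from the set of minimizers. Growth of order $s$ away from a Cantor set adds only $1/s$ per dimension removed, but allows fractional dimensions. The flat parts of the staircase arise because the more efficient option comes only in integer amounts.

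**Remark 2.** A simpler bound follows from the fact that the $h$-neighborhood of $Z_f(h^s)$ in $\mathcal X$ lies in $Z_f(Ch^{\min(s,p)})$. It gives $\min(s,p)\gamma$ in place of $\kappa$. For $p=1$, this is the exponent that appears in the active classification bound of Locatelli et al. (2017). Theorem 2 is polynomially stronger whenever $s>p$ and $p\gamma$ is not an integer.

## 4 Optimistic Search with Local Pruning

The algorithm takes $s$, $L$ and a tolerance $\eta\in(0,1]$. It works on a finite grid $\mathcal G\subset\mathcal X$ that comes within distance $(\eta/L)^{1/\min(s,1)}$ of every point. Hence $\min_{\mathcal G}f\le f^*+\eta$.

The *cells of level $i\ge0$* are the dyadic cubes of side $2^{-i}$, with boundaries assigned so that they form nested partitions of $\mathcal X$. Put $J=\binom{d+\ell}{d}$ and
$$\epsilon_i=2^{-is},\qquad b_i=\big((J+1)Ld^{s/2}+J\big)\epsilon_i,\qquad n_i=\big\lceil4\epsilon_i^{-2}\log(e+\epsilon_i/\eta)\big\rceil .$$

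**Step 1: Estimating the function on an arbitrary set.** Let $A_Q$ be a nonempty set of grid points in a cell $Q$ of level $i$. There are points $z_1,\dots,z_r\in A_Q$, with $r\le J$, and weights $\lambda_j:A_Q\to[-1,1]$ such that
$$P(x)=\sum_j\lambda_j(x)P(z_j)$$
for all $x\in A_Q$ and all polynomials $P$ of degree at most $\ell$. To find them, take a basis of the restrictions of these polynomials to $A_Q$. Choose the points that maximize the absolute determinant of its evaluation matrix, and apply Cramer's rule. This is a barycentric spanner (Awerbuch and Kleinberg, 2008). Its use under approximation error parallels Lattimore et al. (2020).

To *evaluate* $Q$, query each $z_j$ exactly $n_i$ times. With $\bar y_j$ the average observation at $z_j$, set $\hat f_Q=\sum_j\lambda_j\bar y_j$.

**Proposition 2.** *Under (A.1), the error $\mathcal E_Q=\max_{A_Q}|\hat f_Q-f|$ satisfies*
$$\mathbb P(\mathcal E_Q>ub_i)\le 2J(e+\epsilon_i/\eta)^{-2u^2}\qquad\text{for all }u\ge1 .$$

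*Proof.* A Taylor polynomial approximates $f$ on $Q$ within $Ld^{s/2}\epsilon_i$. Hence $\mathcal E_Q\le (J+1)Ld^{s/2}\epsilon_i+J\max_j|\bar y_j-f(z_j)|$. The event in question forces this maximum to exceed $u\epsilon_i$, which has probability at most $2J\exp(-n_iu^2\epsilon_i^2/2)$. ∎

**Step 2: Choosing the next cell.** Points are pruned by comparison with the best estimate in their own cell. Cells compete with one another only through an optimistic index.

**Algorithm 1:** Start with a queue that contains the root cell $\mathcal X$, with $A_{\mathcal X}=\mathcal G$. Repeat the following steps, stopping as soon as $n$ queries have been made.

1. Remove a cell $Q$ of smallest index from the queue and evaluate it. Let $i$ be its level.
2. Set $v_Q=\min_{A_Q}\hat f_Q$ and $A_Q^+=\{x\in A_Q:\hat f_Q(x)\le v_Q+2b_i\}$.
3. For each child $Q'$ of $Q$, set $A_{Q'}=A_Q^+\cap Q'$. If this set is nonempty, add $Q'$ to the queue with index $v_Q-b_i$.

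Output one of the $n$ queries uniformly at random, so that $S_n=R_n/n$.

**Theorem 3.** *Under (A.1), for every $\epsilon\in[\eta,1]$, Algorithm 1 satisfies*
$$R_n\le C\Big(n\epsilon+\frac{\log(e\epsilon/\eta)}{\epsilon}\,\sup_{t\ge\epsilon}M_f(t)\Big).$$

*Proof outline.* The indices need to be optimistic along only one path of the tree, so no union bound over cells is required. This is the idea behind the MOSS policy of Audibert and Bubeck (2009), which we combine with optimistic tree search as in Bubeck et al. (2011). The proof is in Appendix B.1. ∎

**Lower Bound.** Perturbing the function of Proposition 1 shows that Theorems 2 and 3 together are optimal. Define
$$r_n=\Big(\frac{\Lambda(1/n)}{n}\Big)^{s/(2s+d-\kappa)} .$$

**Theorem 4.** *Let $d\ge1$, $s>0$, $p\in\{1,2\}$ and $0\le\gamma\le d/\min(s,p)$. With $C_0$ and $\tau$ as in Proposition 1, for all $n\ge1$,*
$$c\,r_n\ \le\ \inf\sup_{f\in\mathcal F_p}S_n\ \le\ \inf\sup_{f\in\mathcal F_p}\frac{R_n}{n}\ \le\ C\,r_n,$$
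*where the infima are over all algorithms. The upper bound holds for all $C_0,\tau>0$, and Algorithm 1 attains it with $\eta=r_n$.*

The proof is in Appendix B.2.

**Remark 3.** With $\eta=1/n$, the algorithm needs no knowledge of $\gamma$ or $p$. Taking $\epsilon=\min\{1,\,r_n\log^{s/(2s+d-\kappa)}(en)\}$ in Theorem 3 shows that it then loses a factor of at most $C\sqrt{\log(en)}$. It still uses $s$ and $L$.

**Remark 4.** By (2), we have $\kappa=s\gamma$ if and only if $s\le p$ or $s\gamma\le1$. In these cases, the exponent in (1) is correct without the regularity condition of Wang et al. (2018). In all other cases it is not. For example, take $d=2$, $s=4$ and $p=1$. The minimax simple regret has order $(n/\log n)^{-4/9}$ at $\gamma=1/4$, and $n^{-4/9}$ for every $\gamma\in(1/4,1]$. Formula (1) would give $n^{-1/2}$ at $\gamma=1/2$.

**Remark 5.** At $\gamma=0$, Theorem 4 has no logarithmic factor. Paquier et al. (2026) state a rate with such a factor for their formulation of the problem. In the model of Section 2, its absence for $s\le1$ also follows from running MOSS on a grid.

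## Appendix A: Deferred Proofs from Section 3

We use two classical facts.

- A function of Hölder norm $L$ on a fixed cube extends to $\mathbb R^d$ with norm at most $CL$ (Whitney's theorem; see Stein, 1970, Chapter VI).
- The norm of a symmetric multilinear form $T$ on Euclidean space equals $\max_{|v|=1}|T[v,\dots,v]|$ (Banach, 1938).

We write $\partial_v^ig=D^ig[v,\dots,v]$.

### A.1 Functions with a Nonvanishing Derivative

The following lemma is related to results of Yomdin (1984) and Bär (1999) on the size of zero sets. We prove the form that we need.

**Lemma 1.** *Let $j\ge1$ and $r>0$. Suppose that $g$ is $C^j$ on $B(0,2r)$, and that $|D^jg|\le2$ and $|\partial_{v_0}^jg|\ge3/4$ there, for some unit vector $v_0$. For $w\in(0,1]$, the set $E=\{z\in B(0,r):|g(z)|\le w^j\}$ satisfies $N(E,w)\le Cw^{1-d}$, where $C$ depends only on $d,j,r$.*

*Proof.* Choose a finite subset $V$ of the open set $\{v:|v|<1,\ |v-v_0|<1/(8j)\}$ on which no nonzero polynomial of degree at most $j$ vanishes identically. By equivalence of norms, there is $\Gamma\ge1$ such that
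$$|T|\le\Gamma\max_{v\in V}|T[v,\dots,v]|$$
for all symmetric forms $T$ of order at most $j$. By rotation, we may take $|V|$ and $\Gamma$ to depend only on $d$ and $j$. For $v\in V$, we have $|\partial_v^jg|\ge3/4-2j/(8j)=1/2$ on $B(0,2r)$.

Set $A=20\Gamma+1$, $\Theta=16\Gamma A$ and $t_i=\Theta^iw$. We may assume $At_j\le r$, since otherwise $w$ is bounded below and the claim is trivial.

Fix $z\in E$ and put $a_i=|D^ig(z)|$. Choose $i\in\{0,\dots,j\}$ to maximize $a_it_1\cdots t_i$. Since $a_jt_1\cdots t_j>w^j\ge a_0$, we have $i\ge1$ and $a_i>0$. Maximality gives
$$a_{i-1}\le a_it_i,\qquad a_{i+l}\le a_i(\Theta t_i)^{-l}\quad(1\le l\le j-i).$$
Pick $v\in V$ with $|\partial_v^ig(z)|\ge a_i/\Gamma$. We claim that
$$|D^ig|\le4a_i\quad\text{and}\quad|\partial_v^ig|\ge \frac{a_i}{4\Gamma}\qquad\text{on }B(z,At_i). \tag{3}$$
If $i=j$, this follows from $a_j\in[3/4,2]$ and $|\partial_v^jg|\ge1/2$. If $i<j$, Taylor's theorem and the bound $|D^jg|\le4a_j$ give, on this ball,
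$$|D^ig(y)-D^ig(z)|\le4\sum_{l=1}^{j-i}a_{i+l}(At_i)^l\le4a_i\sum_{l\ge1}(16\Gamma)^{-l}\le\frac{a_i}{2\Gamma},$$
which proves (3).

Now let $y\in B(z,w)$. By (3), $|\partial_v^{i-1}g(y)|\le a_{i-1}+4a_iw\le5a_it_i$. Also by (3), the derivative of $u\mapsto\partial_v^{i-1}g(y+uv)$ has magnitude at least $a_i/(4\Gamma)$ for $|u|\le20\Gamma t_i$. So this function has a zero in that range.

We have shown that every point of the Euclidean $w$-neighborhood of $E$ lies within $Cw$, along some direction $v\in V$, of a zero of some $\partial_v^{i-1}g$ in $B(0,2r)$, with $1\le i\le j$. By Rolle's theorem, each line parallel to $v$ contains at most $j$ zeros of that function in the ball. By Fubini's theorem and a union over $(i,v)$, the neighborhood has volume at most $Cw$. A $w$-separated subset of $E$ therefore has at most $Cw^{1-d}$ points. ∎

### A.2 Proof of Theorem 1

We use induction on $m$, for all $d\ge m+1$ and all $L$ at once.

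Extend $f$ to $\mathbb R^d$. The extension need not be nonnegative outside $\Omega_p$. Dividing $f$ by a constant larger than one enlarges the set to be covered and changes the integral by a bounded factor. We may therefore assume $\|f\|_{s,\mathbb R^d}\le1$.

Let $Z=\{x\in[0,1]^d:f(x)\le h^s\}$ and $\theta=m/p+1/s$. Set
$$q=\begin{cases}s,&m=0,\\ \min(s,2p),&m\ge1,\end{cases}\qquad k=\lceil q\rceil-1 .$$
Then $D^kf$ is $(q-k)$-Hölder with constant one, and
$$q\theta\ge m+1. \tag{4}$$
Indeed, if $q=s$ then $q\theta=sm/p+1\ge m+1$. Otherwise $q=2p$ and $m\ge1$, so $q\theta\ge2m\ge m+1$.

Define the local scale
$$\rho(x)=\max_{0\le i\le k}|D^if(x)|^{1/(q-i)}\in[0,1].$$
We will use three constants, all depending only on $d$ and $s$. First $\delta_0\in(0,1)$ is chosen small. Then $K>1$ is chosen large and $\delta$ is chosen to be a small power of two, both in terms of $\delta_0$.

**Part 1: Flat points.** Let $Z_0=\{x\in Z:\rho(x)\le Kh\}$. By Taylor's theorem, $f+h^s\le Ch^q$ within sup-distance $h/2$ of $Z_0$. Integrate over the disjoint sup-norm balls of radius $h/2$ around a maximal $h$-separated subset of $Z_0$, intersected with $[0,1]^d$. Using (4), we get
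$$\int_{\Omega_p}(f+h^s)^{-\theta}\ge c\,N(Z_0,h)\,h^{d-q\theta}\ge c\,N(Z_0,h)\,h^{d-m-1}.$$
So $Z_0$ satisfies the required bound.

**Part 2: Localization.** For each $\sigma\in\{1,\frac12,\frac14,\dots\}$, select every closed dyadic cube $Q\subset[0,1]^d$ of side $\delta\sigma$ that contains a point of $Z\setminus Z_0$ with $\sigma/2<\rho\le\sigma$. Fix one such point $x_Q$ in each. The selected cubes cover $Z\setminus Z_0$.

For a selected cube, put
$$\rho_Q=\rho(x_Q),\qquad w=h/\rho_Q<1/K,\qquad g(z)=\rho_Q^{-q}f(x_Q+\rho_Qz).$$
By construction, $\max_{i\le k}|D^ig(0)|=1$, and $D^kg$ is $(q-k)$-Hölder with constant one. Hence
$$|D^ig(z)-D^ig(0)|\le(k+1)|z|^{q-k}\qquad(i\le k,\ |z|\le1). \tag{5}$$
The rescaling does not increase derivatives of order at least $q$, or the Hölder seminorm of order $s$. Thus $\|g\|_{s,B(0,1)}\le C$. Since $h^s\rho_Q^{-q}\le w^s$, the image of $Z$ in the variable $z$ lies in $\{0\le g\le w^s\}$. In particular, $0\le g(0)\le K^{-s}<1$.

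Choose $\delta_0$ so that the right side of (5) is at most $1/4$ for $|z|\le\delta_0$. Then $\max_{i\le k}|D^ig(z)|\in[3/4,5/4]$ there. Consequently, $c\rho_Q\le\rho\le C\rho_Q$ on $B_Q=B(x_Q,\delta_0\rho_Q)$. A point can therefore lie in balls $B_Q$ for only boundedly many values of $\sigma$, and in boundedly many balls for each value. So the balls $B_Q$ have bounded overlap.

Let $\tilde Q$ and $U$ be the images of $Q$ and $B_Q\cap\Omega_p$ in the variable $z$. The cube $\tilde Q$ contains $0$ and has side in $[\delta,2\delta)$. For small $\delta$, it lies in $U\cap B(0,\delta_0/2)$. We will prove that
$$N\big(\{z\in\tilde Q:g(z)\le w^s\},w\big)\le Cw^{m+1-d}\int_U(g+w^s)^{-\theta}\,dz. \tag{6}$$
Given (6), we change variables and use $g+w^s\ge\rho_Q^{-q}(f+h^s)$ to obtain
$$N(Z\cap Q,h)\le Ch^{m+1-d}\rho_Q^{\,q\theta-m-1}\int_{B_Q\cap\Omega_p}(f+h^s)^{-\theta}\,dx .$$
By (4), the factor involving $\rho_Q$ is at most one. Summing over $Q$ and using bounded overlap then proves the theorem.

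**Part 3: Proof of (6) for $m=0$.** Since $g(0)<1$, there are $j\in\{1,\dots,k\}$ and a unit vector $v_0$ with $|\partial_{v_0}^jg(0)|=1$. By (5), Lemma 1 applies with $r=\delta_0/2$. As $w^s\le w^j$, the left side of (6) is at most $Cw^{1-d}$. The integral is at least $c$, because $g+w^s\le3$ on $\tilde Q\subset U$.

**Part 4: Removing a variable when $m\ge1$.** After permuting coordinates, write $z=(y,z')\in\mathbb R\times\mathbb R^{d-1}$. Let $H_1$ be the projection of $\tilde Q$ onto $z'$, and let $H_2$ be the concentric cube with three times its side. We construct:

- an interval $I$ of length at least $c$, with $\tilde Q\subset I\times H_p\subset U$;
- a $C$-Lipschitz map $Y:H_p\to I$;
- a function $G\ge0$ on $H_p$, with $\|G\|_{s,H_p}\le C$.

They will satisfy, on $I\times H_p$,
$$G(z')+c\,|y-Y(z')|^p\ \le\ g(y,z')\ \le\ G(z')+2\,|y-Y(z')|^p. \tag{7}$$

*Case $p=1$.* Here $q=2$ and $k=1$, so $|\nabla g(0)|=1$. Choose the coordinate $y$ with $|\partial_yg(0)|\ge d^{-1/2}$. For small $\delta_0$, (5) gives $\frac12d^{-1/2}\le|\partial_yg|\le2$ on $\tilde Q$.

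Write $\tilde Q=I\times H_1$. Let $Y$ be the endpoint of $I$ toward which $g$ decreases, and let $G(z')=g(Y,z')$. All the required properties follow.

*Case $p=2$.* Here $2<q\le4$ and $k\in\{2,3\}$. Also $g\ge0$ on $B(0,1)$, because $B(x_Q,\rho_Q)\subset\Omega_2$. The Taylor polynomial of $g$ of degree $k$ therefore lies in the compact set of polynomials $P$ of degree at most $k$ with
$$\max_{i\le k}|D^iP(0)|=1,\qquad P(z)+|z|^q\ge0\ \text{ on }B(0,1).$$
On this set, $\max\{P(0),\partial_1^2P(0),\dots,\partial_d^2P(0)\}$ is positive. Otherwise $P(0)=0$, which forces $\nabla P(0)=0$ and $D^2P(0)\succeq0$. Having no positive diagonal entry, this Hessian vanishes. A cubic term can occur only if $q>3$, and it would then be both nonnegative and odd. So $P=0$, a contradiction.

By compactness, this maximum is at least a constant $2c_1>0$ that depends only on $d$ and $q$. Take $K^{-s}<2c_1$. Then $\partial_y^2g(0)\ge2c_1$ for some coordinate $y$. For small $\delta_0$, (5) gives
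$$c_1\le\partial_y^2g\le2\quad\text{on }B(0,\delta_0). \tag{8}$$
Moving a distance $1/K$ against the gradient gives $0\le K^{-s}-|\nabla g(0)|/K+CK^{-2}$. Hence $|\nabla g(0)|\le C/K$. By the choice of $K$ and $\delta$,
$$|\partial_yg(0,z')|\le C(1/K+\delta)\le c_1\delta_0/4\qquad(z'\in H_2),$$
where this $C$ does not depend on $K$ or $\delta$.

Put $I=[-\delta_0/2,\delta_0/2]$. For small $\delta$, we have $\tilde Q\subset I\times H_2\subset B(0,\delta_0)=U$. By (8), $\partial_yg(\cdot,z')$ has a unique zero $Y(z')$ in $I$, and $|Y(z')|\le\delta_0/4$. Set $G(z')=g(Y(z'),z')\ge0$. Then (7) follows from (8).

The implicit function theorem gives
$$\nabla Y(z')=-\frac{\nabla_{z'}\partial_yg}{\partial_y^2g}\big(Y(z'),z'\big),\qquad \nabla G(z')=(\nabla_{z'}g)\big(Y(z'),z'\big).$$
The first identity, (8) and the chain rule yield $\|Y\|_{s-1,H_2}\le C$. Since $s-1>1$, compositions of maps with bounded Hölder norm of order $s-1$ again have bounded norm. The second identity thus gives $\|\nabla G\|_{s-1,H_2}\le C$, and so $\|G\|_{s,H_2}\le C$. No smoothness is lost.

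**Part 5: Proof of (6) for $m\ge1$.** By (7), a point of $\tilde Q$ with $g\le w^s$ has $G(z')\le w^s$ and $|y-Y(z')|\le Cw^{s/p}\le Cw$. Since $Y$ is Lipschitz, the left side of (6) is at most
$$C\,N\big(\{z'\in H_1:G(z')\le w^s\},w\big)\le Cw^{m+1-d}\int_{H_p}(G+w^s)^{1/p-\theta}\,dz'.$$
The last step is the induction hypothesis for $(d-1,m-1)$. We apply it after mapping the unit cube onto $H_1$, whose side is between two positive constants.

For fixed $z'\in H_p$, consider the points $y\in I$ with $|y-Y(z')|^p\le G(z')+w^s$. Since $G+w^s\le3$, they form an interval of length at least $c(G(z')+w^s)^{1/p}$. On it, (7) gives $g+w^s\le3(G+w^s)$. Therefore
$$(G(z')+w^s)^{1/p-\theta}\le C\int_I(g(y,z')+w^s)^{-\theta}\,dy.$$
Integrating over $H_p$ proves (6). ∎

### A.3 Proof of Theorem 2

Write $t=h^s$. It suffices to treat $h$ below a positive constant. Under (A.1) and (A.3), we have $f\ge f^*+\tau/2$ on a collar of constant width along the boundary of $\mathcal X$.

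**Case 1: $s\le1$.** Points of $\mathcal X$ within sup-distance $h/2$ of $Z_f(h^s)$ lie in $Z_f(Ch^s)$. By (A.2), an $h$-separated subset of $Z_f(h^s)$ has at most $Ch^{s\gamma-d}\le Ch^{\kappa-d}$ points.

**Case 2: $1<s\le2$.** Take an $h$-separated subset of $Z_f(h^s)$. Say that a point $x$ in it has type $j$ if exactly $j$ of its coordinates are within $h$ of $\{0,1\}$.

For any other coordinate $i$, both points $x\pm he_i$ lie in $\mathcal X$. Their values are at least $f^*$, so Taylor's theorem gives $h|\partial_if(x)|\le Ch^s$. Consider the box centered at $x$ with side $h^s$ in the $j$ boundary coordinates and side $h$ in the others. Its intersection with $\mathcal X$ lies in $Z_f(Ch^s)$ and has volume at least $ch^{sj+d-j}$.

These boxes are disjoint, so (A.2) allows at most $Ch^{j+s(\gamma-j)-d}$ points of type $j$. Separation alone allows at most $Ch^{j-d}$. Their number is therefore at most $Ch^{j+s(\gamma-j)_+-d}$. For $p=1$, this is at most $Ch^{\kappa-d}$ by (2). For $p=2$ and small $h$, only type $0$ occurs, and $s\gamma\ge\kappa$ gives the same conclusion.

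**Case 3: $s>2$.** For $p=1$, let $F=f-f^*$. For $p=2$, let $F=\chi\cdot(f-f^*)+(1-\chi)\tau$. Here $\chi:\mathbb R^d\to[0,1]$ is smooth, is supported in the interior of $\mathcal X$, and equals one on $\mathcal X$ outside the collar.

In both cases, $F$ is nonnegative and has bounded Hölder norm on $\Omega_p$. Its sublevel sets at small levels $u$ are the sets $Z_f(u)$. Hence $\operatorname{vol}\{x\in\Omega_p:F\le u\}\le Cu^\gamma$ for all $u>0$.

Let $m=\min\{\lfloor p\gamma\rfloor,d-1\}$ and $\theta=m/p+1/s$. Splitting the domain at the levels $2^ih^s$ gives
$$\int_{\Omega_p}(F+h^s)^{-\theta}\le C\sum_{i\ge0:\ 2^ih^s\le C}(2^ih^s)^{\gamma-\theta}.$$
Theorem 1 now yields
$$M_f(h^s)\le C\begin{cases}h^{m+s(\gamma-m/p)-d},&\gamma<\theta,\\ h^{m+1-d}\log(e/h),&\gamma=\theta,\\ h^{m+1-d},&\gamma>\theta.\end{cases}$$
Since $m/p\le\gamma\le(m+1)/p$, both $m+s(\gamma-m/p)$ and $m+1$ appear in the minimum (2). So both are at least $\kappa$. The case $\gamma=\theta$ is the critical one. ∎

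### A.4 Proof of Proposition 1

We build $f_0$ from three kinds of nonnegative functions on $[0,1]$. Each has finite Hölder norm of order $s$ and at least two zeros.

**Wells.** Let $u_1(x)=x(1-x)$ and $u_2(x)=(x-\frac14)^2(x-\frac34)^2$. The set $\{u_p\le t\}$ has length at most $Ct^{1/p}$.

**Cantor functions.** Let $E_0=[\frac14,\frac34]$ and $E_1=\{\frac14,\frac34\}$. For $0<\nu<1$, let $E_\nu$ be the symmetric Cantor set in $E_0$ with two pieces and ratio $2^{-1/(1-\nu)}$. For every $\nu\in[0,1]$, the packing and covering numbers of $E_\nu$ at scale $h$ have order $h^{\nu-1}$.

On each component $(a,b)$ of $(-1,2)\setminus E_\nu$, put
$$\phi_\nu(x)=(b-a)^s\,\varphi\Big(\frac{x-a}{b-a}\Big),\qquad \varphi(u)=\big(u(1-u)\big)_+^s,$$
and put $\phi_\nu=0$ elsewhere. The pieces live on disjoint intervals, and their sum converges in $C^\ell$. Each has the same Hölder seminorm as $\varphi$, so the sum has at most twice that seminorm.

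On $[0,1]$, we have $\phi_\nu\ge(\operatorname{dist}(\cdot,E_\nu)/2)^s$. Hence $\{\phi_\nu\le t\}$ has length at most $Ct^{\nu/s}$.

**The critical function.** For $s>2$, let
$$\phi_*(x)=|x-\tfrac12|^s\sin^2\!\big(\pi\log_2(3|x-\tfrac12|)\big),\qquad\phi_*(\tfrac12)=0 .$$
For $i\le\ell+1$, its $i$th derivative is $O(|x-\frac12|^{s-i})$, so its Hölder norm is finite. Its zeros $\frac12+2^{-j}/3$, $j\ge0$, include $c\log(e/h)$ points that are $2h$-separated.

Within $r\le|x-\frac12|\le2r$, the set $\{\phi_*\le t\}$ has length at most $Cr\min\{1,(t/r^s)^{1/2}\}$. Because $s>2$, the sum over dyadic $r$ is at most $Ct^{1/s}$.

**Assembly.** In the noncritical case, let $m$ attain the minimum in (2). If $m<d$, let $\nu=(\kappa-m)/(d-m)\in[0,1]$. Define
$$f_0(x)=a_0\Big(\sum_{i\le m}u_p(x_i)+\sum_{i>m}\phi_\nu(x_i)\Big).$$
In the critical case $\gamma=m/p+1/s$, where $\kappa=m+1$, define
$$f_0(x)=a_0\Big(\sum_{i\le m}u_p(x_i)+\phi_*(x_{m+1})+\sum_{i>m+1}\phi_0(x_i)\Big).$$
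Choose $a_0>0$ so that $\|f_0\|_{s,\mathcal X}\le L/2$.

The set $\{f_0\le t\}$ lies in a product of one-dimensional sublevel sets. In both cases, its volume is at most $Ct^{m/p+(\kappa-m)/s}$. This exponent is at least $\gamma$, so (A.2) holds for large $C_0$. When $p=2$, each summand is positive at $0$ and at $1$, so (A.3) holds for small $\tau$.

The zero set of $f_0$ is the product of the one-dimensional zero sets. For small $h$, it therefore contains at least $\max\{2,\,ch^{\kappa-d}\Lambda(h)\}$ points that are $2h$-separated. ∎

## Appendix B: Deferred Proofs from Section 4

### B.1 Proof of Theorem 3

Give every cell its own independent array of noise variables. Define $A_Q$, $\hat f_Q$ and the indices on the whole infinite tree, working down from the root. Algorithm 1 reveals part of this tree and uses each noise variable at most once, so this construction does not change its law. Proposition 2 holds at level $i$ conditionally on all the noise at earlier levels.

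**Part 1: An optimistic path.** Let $Q_0$ be the root. Let $Q_{i+1}$ be the child of $Q_i$ that contains a minimizer of $f$ over $A_{Q_i}^+$, with ties broken by a fixed rule. Put
$$\mu_i=\min_{A_{Q_i}}f,\qquad \mathcal E_i'=\mathcal E_{Q_i}\mathbf 1\{\mathcal E_{Q_i}>b_i\}.$$
If $\mathcal E_{Q_i}\le b_i$, every minimizer of $f$ over $A_{Q_i}$ survives the pruning, so $\mu_{i+1}=\mu_i$. In any case, the minimizer of $\hat f_{Q_i}$ survives, so $\mu_{i+1}\le\mu_i+2\mathcal E_{Q_i}$. Together these give $\mu_{i+1}\le\mu_i+2\mathcal E_i'$.

The index of $Q_{i+1}$ is $v_{Q_i}-b_i\le\mu_i+\mathcal E'_i$. All indices on the path are therefore at most $f^*+\Delta$, where
$$\Delta=\eta+2\sum_{i\ge0}\mathcal E_i' .$$
The cell $Q_i$ and the set $A_{Q_i}$ depend only on earlier levels. Integrating the tail bound of Proposition 2 gives
$$\mathbb E\,\mathcal E_i'\le C\epsilon_i(e+\epsilon_i/\eta)^{-2}\le C\min\{\epsilon_i,\eta^2/\epsilon_i\}.$$
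Since the $\epsilon_i$ form a geometric sequence, $\mathbb E\Delta\le C\eta$.

After the root is evaluated, the queue contains a cell of this path whenever a selection is made. So every later selected cell has index at most $f^*+\Delta$.

**Part 2: The regret of one query.** Suppose that $x$ is queried during the evaluation of a child of $Q$, where $Q$ has level $i$. Then $x\in A_Q^+$ and $v_Q-b_i\le f^*+\Delta$. Thus
$$f(x)\le v_Q+2b_i+\mathcal E_Q\le f^*+\Delta+U_Q/2,\qquad U_Q:=2(3b_i+\mathcal E_Q).$$
If $f(x)-f^*>2\Delta+\epsilon$, it follows that $f(x)-f^*\le U_Q$. Writing $g_Q=\inf_Qf-f^*$, we get in all cases
$$f(x)-f^*\le2\Delta+\epsilon+U_Q\mathbf 1\{U_Q\ge\max(\epsilon,g_Q)\}.$$
Set $U_Q=0$ when $A_Q$ is empty. The children of a cell of level $i$ use at most $2^dJn_{i+1}$ queries, and the root uses at most $Jn_0$. Since $\eta\le\epsilon$,
$$R_n\le Cn_0+Cn\epsilon+C\sum_{i\ge0}n_{i+1}T_i,\qquad T_i=\sum_{Q\text{ of level }i}\mathbb E\big[U_Q\mathbf 1\{U_Q\ge\max(\epsilon,g_Q)\}\big]. \tag{9}$$

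**Part 3: Summing over cells.** By Proposition 2, each $U_Q$ of level $i$ is stochastically dominated by $\epsilon_iW$. Here $W\ge1$ has finite moments of all orders, and its law depends only on $d,s,L$.

For $t\ge\epsilon_i$, at most $4^d(t/\epsilon_i)^{d/s}M_f(t)$ cells of level $i$ have $g_Q\le t$. Put $\bar M=\sup_{t\ge\epsilon}M_f(t)\ge1$. The map $u\mapsto u\mathbf 1\{u\ge a\}$ is nondecreasing for $a>0$, and the $g_Q$ are deterministic. Therefore
$$T_i\le\mathbb E\Big[\epsilon_iW\,\mathbf 1\{\epsilon_iW\ge\epsilon\}\,4^dW^{d/s}\bar M\Big]\le C\bar M\epsilon_i\min\{1,(\epsilon_i/\epsilon)^2\}.$$
Since $n_{i+1}\le C\epsilon_i^{-2}\log(e+\epsilon_i/\eta)$, we obtain
$$\sum_in_{i+1}T_i\le C\bar M\Big(\sum_{\epsilon_i\ge\epsilon}\frac{\log(e+\epsilon_i/\eta)}{\epsilon_i}+\sum_{\epsilon_i<\epsilon}\frac{\epsilon_i\log(e+\epsilon/\eta)}{\epsilon^2}\Big)\le\frac{C\bar M\log(e\epsilon/\eta)}{\epsilon}.$$
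The same bound holds for $n_0\le C\log(e/\eta)$. Substituting into (9) completes the proof. ∎

### B.2 Proof of Theorem 4

The definition of $r_n$ gives $r_n\le1$ and
$$nr_n^2=r_n^{-(d-\kappa)/s}\Lambda(1/n). \tag{10}$$
Also, $\Lambda(r_n)$ and $\Lambda(r_n^{1/s})$ are within constant factors of $\Lambda(1/n)$.

**Upper bound.** Theorem 2, (10) and the fact that $M_f(t)=1$ for $t\ge1$ give $\sup_{t\ge r_n}M_f(t)\le Cnr_n^2$. Theorem 3 with $\epsilon=\eta=r_n$ then gives $R_n\le Cnr_n$. The middle inequality of Theorem 4 holds because any algorithm may output a uniformly random query.

**Lower bound.** We use the standard testing argument with disjoint bumps, as in Auer et al. (2007). Take $f_0$ from Proposition 1, and let $h=c_2r_n^{1/s}$ for a small constant $c_2\le1$. By (10), $f_0$ has $2h$-separated zeros $z_1,\dots,z_N$, with
$$N\ge\max\{2,\,c_3nr_n^2\},$$
where $c_3>0$ does not depend on $c_2$.

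Fix a smooth $\psi:\mathbb R^d\to[0,1]$ supported in $[-1,1]^d$, with $\psi(0)=1$. Define
$$\epsilon=\frac{Lh^s}{2\|\psi\|_{s,\mathbb R^d}},\qquad f_j(x)=f_0(x)-\epsilon\,\psi\Big(\frac{x-z_j}{h}\Big).$$
Then $f_j$ satisfies (A.1), and $f_j^*=-\epsilon$. Moreover, $f_j-f_j^*\ge f_0$, so $f_j$ inherits (A.2), and also (A.3) when $p=2$. Hence $f_j\in\mathcal F_p$.

The cubes $V_j=z_j+[-h,h]^d$ are disjoint, and $f_j-f_j^*\ge\epsilon$ outside $V_j$. Choose $c_2$ small enough that $n\epsilon^2\le N/4$.

Fix an algorithm. Let $\mathbb P_j$ be the law of its run on $f_j$, and let $m_j$ be the expected number of its queries in $V_j$ under $\mathbb P_0$. Then $\sum_jm_j\le n$, and the chain rule gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le m_j\epsilon^2/2$. By Pinsker's and Jensen's inequalities,
$$\frac1N\sum_{j=1}^N\mathbb P_j(\hat x\in V_j)\le\frac1N+\sqrt{\frac{n\epsilon^2}{4N}}\le\frac34 .$$
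So for some $j$, the simple regret on $f_j$ is at least $\epsilon/4\ge c\,r_n$. ∎
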